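# On the spread of real matrices with entries in a fixed interval: symmetry and stability of the maximizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread of a matrix is the diameter of its spectrum. I. Biborski proved that a matrix maximizing the spread among symmetric matrices with entries in $[a,b]$ has all its entries in $\{a,b\}$. We remove the assumption of symmetry, for every order and every interval, and replace the spectrum by the numerical range. We also make the theorem quantitative. The gap to the maximum is at least a constant times $1/n$ times the entrywise $\ell^1$ distance to the symmetric $\{a,b\}$-matrices, and this order is optimal.

## 1. Introduction

Let $n\ge2$, and let $A$ be an $n\times n$ matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. Its spread and its numerical diameter (see [4]) are
$$s_n(A)=\max_{i,j}|\lambda_i-\lambda_j|,\qquad d_n(A)=\max|x^*Ax-y^*Ay|,$$
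where $x,y$ run over the unit vectors of $\mathbb C^n$. The function $d_n$ is convex, and $s_n\le d_n$, with equality for Hermitian matrices. Real eigenvalues are listed in decreasing order.

For real $A$ we write $A=S+K$, with $S$ symmetric and $K$ skew-symmetric. The Hermitian part of $e^{i\theta}A$ is $H_\theta=S\cos\theta+iK\sin\theta$. Since the diameter of a compact plane set is its largest width,
$$d_n(A)=\max_\theta s_n(H_\theta).\tag{1}$$

Let $M_n[a,b]$, where $a<b$, be the set of real $n\times n$ matrices with entries in $[a,b]$, and let $S_n[a,b]$ consist of the symmetric ones. The set $\operatorname{extr}(S_n[a,b])$ of extreme points consists of the symmetric matrices with entries in $\{a,b\}$. Put
$$\sigma_n=\max_{S\in S_n[a,b]}s_n(S),\qquad \delta(A)=\min_{C\in\operatorname{extr}(S_n[a,b])}\sum_{i,j}|a_{ij}-c_{ij}|.$$
We write $J$ for the all-ones matrix, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_F$ for its Frobenius norm. Eigenvectors have unit length.

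The study of the spread goes back to Mirsky [9]. Zhan [11] asked for $\sigma_n$ and found it for $a=-b$. Fallat and Xing [5] conjectured that it is attained at rank two, which Calkin et al. [3] verified for $n\le7$. Biborski [1, Theorem 5] proved that every maximizer on $S_n[a,b]$ is an extreme point.

More is known for $[0,1]$. Breen, Riasanovsky, Tait and Urschel [2] proved that $\sigma_n\le2n/\sqrt3$, and Hou and Lu [6] found the asymptotic maxima of weighted spreads. Lu and Urschel [8] used the Perron–Frobenius theorem and [2] to show that the maximizers of $s_n$ on $M_n[0,1]$ are symmetric. The papers [1] and [8] are the closest to ours.

We ask whether Biborski's theorem holds without symmetry on an arbitrary interval, and how much is lost by leaving the extreme points. **Theorem 9** answers both questions: for all $n\ge2$ and $A\in M_n[a,b]$,
$$s_n(A)\le d_n(A)\le\sigma_n-\frac\kappa n\,\delta(A),$$
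where $\kappa>0$ depends only on the interval. Section 2 extends Biborski's theorem to local maxima of convex spectral functions. Section 3 gives the estimates for symmetric matrices. The last section proves the main theorem and shows that the order $1/n$ is optimal.

## 2. The local maxima of convex spectral functions on boxes of symmetric matrices

A *box* is a set of real symmetric matrices defined by conditions $\alpha_{ij}\le s_{ij}\le\beta_{ij}$ for $i\le j$, where $\alpha_{ij}<\beta_{ij}$. The commutation property of subgradients used below is standard (see Lewis [7]).

**Lemma 1.** *Let $f$ be a convex real function on the real symmetric matrices, invariant under orthogonal similarity. If $S$ is a local maximizer of $f$ on a box $V$ and $S\notin\operatorname{extr}(V)$, then $S$ minimizes $f$ among all symmetric matrices with the same trace.*

*Proof.* A subgradient $P$ of $f$ at a point $T$ commutes with $T$. Indeed, for skew-symmetric $W$ the function $\operatorname{tr}(Pe^{tW}Te^{-tW})$ is maximal at $t=0$. Hence $\operatorname{tr}(W(TP-PT))=0$, and we may take $W=TP-PT$.

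Fix a subgradient $P$ at $S$. Let $E_{kl}$ have ones at $(k,l)$ and $(l,k)$ and zeros elsewhere. Suppose that $p_{kl}=0$, and take a small $t\ne0$ with $T=S+tE_{kl}\in V$. Then $f(S)\ge f(T)\ge f(S)$, so $P$ is also a subgradient at $T$. Thus $p_{kl}=0$ implies that $P$ commutes with $E_{kl}$.

Let $s_{ij}$ be interior to its interval. Local maximality gives $p_{ij}=0$. So $P$ commutes with $E_{ij}^2$, the projection onto the coordinates $i,j$, and therefore $p_{il}=0$ for all $l\ne i$. For these $l$ we get $Pe_l=PE_{il}e_i=E_{il}Pe_i=p_{ii}e_l$. Hence $P$ is scalar, and the subgradient inequality gives the conclusion. ∎

For $f=s_n$ such a matrix $S$ would be scalar, and a scalar matrix is not a local maximizer. This gives the following.

**Corollary 2.** *Every local maximizer of $s_n$ on a box is an extreme point of that box.*

Symmetry cannot be dropped in this generality.

*Example 1.* Consider $3\times3$ matrices with zero diagonal and entries in $[-1,1]$. The symmetric ones have spread at most $3$, since the extreme points have spectrum $\pm(2,-1,-1)$. A skew-symmetric matrix with off-diagonal entries $\pm1$ has spread $2\sqrt3>3$. The advantage persists if the diagonal may vary in a short interval.

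## 3. The spread near its maximum on $S_n[a,b]$

Multiplying by a nonzero real number, we assume from now on that $b=1$ and $-1\le a<1$. Put
$$c=1-a,\qquad\omega=1+a,\qquad\rho=\sqrt{3+a}\in[\sqrt2,2).$$
For $1\le k<n$, let $A_k$ have entries $a$ in its leading $k\times k$ block and ones elsewhere. These are the matrices of Fallat and Xing [5]. Each has exactly two nonzero eigenvalues, of opposite signs, and
$$s_n(A_k)^2=(n-\omega k)^2+4k(n-k)=\frac{4n^2}{\rho^2}-c\rho^2\Big(k-\frac n{\rho^2}\Big)^2.\tag{2}$$
Since $c\rho^2\le4$, choosing $k$ nearest to $n/\rho^2$ gives
$$\sigma_n^2\ge4n^2/\rho^2-1.\tag{3}$$

We shall prove a matching upper bound with remainder terms. It needs two lemmas.

**Lemma 3.** *Let $\xi>0$ and $m,F\ge0$ satisfy $D:=2-(1+\xi)^2-m^2-2F>0$. Put $\varphi=1-F$ and $\eta=1-m-F$. Then $\eta>0$ and*
$$1+\xi+m-\frac1\eta+\varphi\Big(\omega+\frac1\xi\Big)\ge2\rho+\rho\sqrt{\omega D}.\tag{4}$$

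*Proof.* Put $w=1-m=\eta+F$. Then $2\eta=D+2\xi+\xi^2+w^2$, so
$$2\eta\ge2\xi+w^2,\qquad\eta-\xi\ge\xi w,\qquad0<\eta\le w.\tag{5}$$
Let $\theta=1-\xi-2F$, which is positive because $D>0$. We have $\rho\sqrt{\omega D}\le D\rho^2/(2\theta)+\theta\omega/2$ and $\omega=\rho^2-2$. So the left side of (4) minus its right side is at least
$$\frac{Q_1}{2\theta}\rho^2-2\rho+Q_2,\qquad\text{where}\quad Q_1=2\xi\varphi+m^2>0,\quad Q_2=m+\frac\varphi\xi-\frac1\eta.$$
It suffices to prove that $Q_1Q_2\ge2\theta$. Expansion gives the identities
$$\eta(Q_1Q_2-2\theta)=2\eta F^2-2\xi(1+\eta)mF+m^2(\eta Q_2-2\xi),$$
$$\eta Q_2-2\xi=D+\xi^2+wF+\frac{D+F^2+(\eta-\xi)^2}{2\xi}.$$
Discard the terms containing $D$, and use (5) and $w^2\ge1-2m$. This yields
$$\begin{aligned}\eta(Q_1Q_2-2\theta)&\ge\Big(1-2m+2\xi+\frac{m^2}{2\xi}\Big)F^2-\big(2\xi+(2\xi-m)w\big)mF+\Big(\xi^2+\frac{\xi w^2}2\Big)m^2\\&=(F-\xi m)^2+\frac{\big((2\xi-m)F-\xi wm\big)^2}{2\xi}\ \ge\ 0.\qquad∎\end{aligned}$$

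The next proof passes to kernels and replaces one of them by a threshold kernel. Both devices are familiar from [2] and [6].

**Lemma 4.** *Let $B\in S_n[0,1]$, and let $E$ be the sum of its entries. If $J-cB$ has an eigenvalue $-ct$ with $t>0$, then*
$$(n/\rho-2t)^2\ge\omega(2t^2-E).$$

*Proof.* We may assume that $E<2t^2$. Replace each index by an interval of length $1/t$, obtaining a space $\Omega$ of measure $n/t$. The matrix $B$ becomes a step kernel with integral $E/t^2<2$. The eigenvector becomes a step function $v\ne0$ which satisfies, in $L^2(\Omega)$,
$$\langle v,Bv\rangle=\|v\|^2+\frac1c\Big(\int v\Big)^2.$$
Let $\Omega_1=\{v\ge0\}$ and $\Omega_2=\{v<0\}$. Let $B_i$ be the restriction of $B$ to $\Omega_i\times\Omega_i$, and let $E_i$ be its integral. Changing the sign of $v$ if necessary, we have $E_2<1$. Put $f=v|_{\Omega_1}$ and $g=-v|_{\Omega_2}$. The mixed terms of $\langle v,Bv\rangle$ are nonpositive, so
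$$\langle f,B_1f\rangle-\|f\|^2\ge\|g\|^2-\langle g,B_2g\rangle+\frac1c\Big(\int f-\int g\Big)^2.\tag{6}$$

We first rearrange $B_2$. (If $\Omega_2$ is empty, take $m=F=Y=0$ below; (7) and (8) then hold directly.) Choose $\tau>0$ and $\alpha\in[0,1]$ such that
$$E_2=|\{g(x)g(x')>\tau\}|+\alpha\,|\{g(x)g(x')=\tau\}|.$$
Let $T=\{g=\sqrt\tau\}$, and take $T'\subset T$ with $|T'|=\sqrt\alpha\,|T|$. On $T\times T$, let $B'$ be the indicator of $T'\times T'$. On the rest of $\Omega_2\times\Omega_2$, let $B'$ equal $1$, $\alpha$ or $0$ according as $g(x)g(x')$ is greater than, equal to or less than $\tau$.

The kernel $B'$ has integral $E_2$, and $(B'-B_2)(g(x)g(x')-\tau)\ge0$ pointwise. So (6) remains true with $B'$ in place of $B_2$.

Put $C=\{g>\sqrt\tau\}\cup T'$ and $C'=\Omega_2\setminus C$. Then $B'=1$ on $C\times C$ and $B'=0$ on $C'\times C'$. With $m=|C|$ and $F=\iint_{C\times C'}B'$, we have $E_2=m^2+2F$. The number $\eta=1-m-F$ is positive, because $2\eta=1-E_2+(1-m)^2$.

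Since $\|B'\|\le\sqrt{E_2}<1$, the function $y=(I-B')^{-1}\mathbf 1$ exists and is positive. Put $Y=\int_{\Omega_2}y$ and $Y_C=\int_Cy$. The equation $y=1+B'y$ shows that $y\le1+Y$ on $C$ and $y\le1+Y_C$ on $C'$. Integrating this equation over $C$ and over $C'$ gives
$$Y_C\le(m+F)(1+Y_C),\qquad Y-Y_C\le|\Omega_2|-m+F(1+Y).$$
The first inequality says that $1+Y_C\le1/\eta$. The second then gives
$$|\Omega_2|\ge m-1/\eta+(1-F)(1+Y).\tag{7}$$

By the Cauchy–Schwarz inequality, $(\int g)^2\le Y\langle g,(I-B')g\rangle$. Hence (6) implies
$$\langle f,B_1f\rangle-\|f\|^2\ge\frac{(\int f)^2}{Y+c}.\tag{8}$$
Also $f\ne0$, by (6) and the positive definiteness of $I-B'$. Since $\langle f,B_1f\rangle\le\sqrt{E_1}\|f\|^2$, we obtain $\sqrt{E_1}=1+\xi$ with $\xi>0$. The left side of (8) is therefore at most
$$\frac\xi{1+\xi}\langle f,B_1f\rangle\le\frac\xi{1+\xi}\Big(\int f\Big)^2.$$
Thus $Y+c\ge1+1/\xi$, that is, $1+Y\ge\omega+1/\xi$.

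Finally, $|\Omega_1|\ge\sqrt{E_1}=1+\xi$. Add this to (7) and apply **Lemma 3**, in which $D=2-E_1-E_2\ge2-E/t^2>0$. We get
$$n/t\ge2\rho+\rho\sqrt{\omega(2-E/t^2)},$$
which implies the assertion. ∎

For $S\in S_n[a,1]$ put
$$q(S)=\sum_{i=2}^{n-1}\lambda_i^2,\qquad\Delta(S)=\sum_{i,j}(s_{ij}-a)(1-s_{ij}).$$
The bound $s_n(S)\le2n/\rho$ is the one predicted by the conjecture in [5], and for $a=0$ it is due to [2]. The point of the next statement is its two remainder terms.

**Proposition 5.** *Every $S\in S_n[a,1]$ satisfies*
$$s_n(S)^2+q(S)+\Delta(S)\le\frac{4n^2}{3+a}.\tag{9}$$

*Proof.* Write $S=J-cB$, with $B$ and $E$ as in **Lemma 4**. Put $\lambda=\lambda_1$, $\mu=-\lambda_n$ and $G=q(S)+\Delta(S)$. Then
$$\lambda^2+\mu^2+G=\sum_{i,j}(\omega s_{ij}-a)=n^2-c\omega E.$$
If $\lambda\mu\le0$, the left side of (9) is at most $n^2$. Otherwise $\lambda,\mu>0$. With $t=\mu/c$, **Lemma 4** gives
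$$(2n/\rho-\mu)^2-\lambda^2-G=c\big[(n/\rho-2t)^2-\omega(2t^2-E)\big]\ge0.$$
As $\mu\le n<2n/\rho$, it follows that $2n/\rho\ge\mu+\sqrt{\lambda^2+G}$. Squaring gives (9). ∎

Biborski [1, Corollary 6] showed that $u_iu_j-v_iv_j\ne0$ for the extreme eigenvectors $u,v$ of a maximizer. We need a uniform version which also covers near-maximizers.

**Lemma 6.** *There are $\varepsilon_1>0$ and $n_1$, depending only on $a$, with the following property. Let $n\ge n_1$, let $S\in S_n[a,1]$ satisfy $s_n(S)^2\ge\sigma_n^2-1$, and let $u,v$ be real eigenvectors for $\lambda_1,\lambda_n$. Then $|u_iu_j-v_iv_j|\ge\varepsilon_1/n$ for all $i,j$.*

*Proof.* Otherwise there is a sequence of such matrices and indices with $n\to\infty$ and $n(u_iu_j-v_iv_j)\to0$. Put $\lambda=\lambda_1$, $\mu=-\lambda_n$ and $R=\lambda uu^T-\mu vv^T$. By (3) and (9), we have $\lambda+\mu=2n/\rho-o(1)$ and $q(S)+\Delta(S)\le2$. Since $\|S-R\|_F^2=q(S)$,
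$$\sum_{k,l}\operatorname{dist}(r_{kl},\{a,1\})^2\le2q(S)+2\Delta(S)\le4.\tag{10}$$

We have $\lambda,\mu\le n$ and $2/\rho>1$. So along a subsequence, $\lambda/n\to\lambda_0>0$ and $\mu/n\to\mu_0>0$. The points $z_k=\sqrt n\,(u_k,v_k)^T$ are bounded, because $|\lambda u_k|,|\mu v_k|\le\sqrt n$. We may thus assume that $z_i\to z$, that $z_j\to z'$, and that the empirical distributions of $z_1,\dots,z_n$ converge weakly to a measure $\nu$. Let $Z$ be its support. Since $\int yy^Td\nu=I$, the set $Z$ spans $\mathbb R^2$. Define
$$\beta(x,y)=x^T\operatorname{diag}(\lambda_0,-\mu_0)\,y,\qquad\gamma(x,y)=x^T\operatorname{diag}(1,-1)\,y.$$
Our assumption says that $\gamma(z,z')=0$.

Call $x$ *admissible* if $\beta(x,y)\in\{a,1\}$ for all $y\in Z$. Applying (10) to one row and dividing by $n$, we see that every limit of points $z_{k(n)}$ is admissible. This includes $z$, $z'$ and all points of $Z$. A point is determined by its two $\beta$-products with a basis, so there are at most four admissible points.

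Let $p=\nu\{y:\beta(y,y)=a\}$ and $e=(\nu\otimes\nu)\{\beta=a\}$. Then
$$\lambda_0-\mu_0=\int\beta(y,y)\,d\nu=1-cp,\qquad\lambda_0^2+\mu_0^2=\iint\beta^2\,d\nu\,d\nu=1-c\omega e.$$
As $\lambda_0+\mu_0=2/\rho$, we obtain the two equivalent equations
$$4/\rho^2=2-2c\omega e-(1-cp)^2,\qquad2\omega(p^2-e)=\rho^2(p-\rho^{-2})^2.\tag{11}$$

*Case 1: $a=-1$.* Here $p=1/2$ and $\lambda_0=\mu_0$, so $\gamma=\beta/\lambda_0$. Choose $w_1,w_2\in Z$ with $\beta(w_1,w_1)=-1$ and $\beta(w_2,w_2)=1$. The four distinct points $\pm w_1,\pm w_2$ are admissible, so they include $z$ and $z'$. Hence $\beta(z,z')=\pm1$, a contradiction.

*Case 2: $a>-1$.* By (11), $e\le p^2$. Suppose that $y,y'\in Z$ satisfy $\beta(y,y)=\beta(y',y')=a$ and $\beta(y,y')=1$. They form a basis. Any other point $x\in Z$ has $\beta(x,y)=\beta(x,y')=g\in\{a,1\}$, so
$$x=\frac{g(y+y')}{1+a},\qquad\beta(x,x)=\frac{2g^2}{1+a}.$$
This excludes $g=1$. There remain two possibilities.

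- If $p=1$, then $e\ge1/2$, and (11) gives $4/\rho^2\le1$, which is false.
- If $p<1$, then $2a^2=1+a$, so $a=-1/2$. Now $p^2\ge e\ge p^2/2+2p(1-p)$ forces $p\ge4/5$ and $e\ge1/2$. Then (11) gives $8/5\le5/4$, which is false.

So no such pair $y,y'$ exists, and therefore $e\ge p^2$. It follows that $e=p^2$ and $p=\rho^{-2}$. Moreover, for $y,y'\in Z$ we have $\beta(y,y')=a$ exactly when $\beta(y,y)=\beta(y',y')=a$. Thus $Z=\{w_1,w_2\}$, with masses $p$ and $1-p$, and
$$\beta(w_1,w_1)=a,\qquad\beta(w_1,w_2)=\beta(w_2,w_2)=1.$$
The admissible points are $w_1$, $w_2$, $w_3=(1+a)w_2-w_1$ and $aw_2$.

The vectors $\sqrt p\,w_1$ and $\sqrt{1-p}\,w_2$ are orthonormal, and $(2/\rho)\gamma(x,y)=2\beta(x,y)-(1-cp)x^Ty$. Hence
$$\frac1\rho\big(\gamma(w_k,w_l)\big)_{k,l=1}^3=\begin{bmatrix}-1&1&2+a\\1&\frac1{2+a}&-\frac1{2+a}\\2+a&-\frac1{2+a}&-(2+a)-\frac{1+a}{2+a}\end{bmatrix}.$$
No entry vanishes. So $\gamma(z,z')=0$ forces $a=0$ and, say, $z=0$.

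In that case $u_i^2,v_i^2=o(1/n)$. Let $S'$ be $S$ with row and column $i$ deleted. Deleting coordinate $i$ of $u$ gives a vector of norm at most $1$ on which the quadratic form of $S'$ equals $\lambda-2\lambda u_i^2+s_{ii}u_i^2=\lambda-o(1)$. The same argument applies to $v$. Therefore $s_{n-1}(S')\ge2n/\rho-o(1)$, whereas (9) gives $s_{n-1}(S')\le2(n-1)/\rho$. This is a contradiction. ∎

## 4. The maximal spread on $M_n[a,b]$

Let $r=c/2$ and $h=1-r\ge0$ be the radius and the midpoint of $[a,1]$. We begin with three lower bounds.

**Lemma 7.** *Let $n\ge3$, and write $\sigma_n=n(h+r\zeta_n)$. Then:*

1. *$\sigma_n^2\ge r^2n^2+n^2-1\ge\frac{17}9r^2n^2$;*
2. *$\zeta_n\ge\max\{11/9,\ 5/4-1/n^2\}$;*
3. *$\zeta_n\ge1.271$ if $r\ge2/5$.*

*Proof.* For part 1, take $k=\lfloor n/2\rfloor$ in (2).

Formula (2) also gives $s_n(A_k)^2=n^2+2ck(n-2k)+c^2k^2$. Hence $s_n(A_k)\ge n+ck(n-2k)/n$, and so $\zeta_n\ge5/4-4(k/n-1/4)^2$. Take $k\ge1$ nearest to $n/4$. Then $|k/n-1/4|\le\min\{1/12,1/(2n)\}$, which proves part 2.

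As a function of $r$, the spread $s_n(A_k)$ is convex and equals $n$ at $r=0$. So $(s_n(A_k)-n)/r$ is nondecreasing, and for part 3 it suffices to find a suitable $A_k$ at $r=2/5$. There is a $k$ with $|k/n-5/16|\le0.09$: take $k=1,1,2$ for $n=3,4,5$, and the nearest integer for $n\ge6$. By (2),
$$s_n(A_k)^2/n^2\ge1.25-2.56\cdot0.09^2>(0.6+0.4\cdot1.271)^2.\qquad∎$$

Lu and Urschel [8] observed that a non-real eigenvalue uses up too much of the Frobenius norm, because its conjugate is also an eigenvalue. The next lemma adapts their idea to the numerical range, where a vector and its conjugate may be almost parallel.

We use two classical results. Pick's inequality [10] says that a real skew-symmetric matrix with $|k_{ij}|\le r$ satisfies
$$\|K\|\le r\cot\frac\pi{2n}\le\frac{2rn}\pi.$$
The Hoffman–Wielandt inequality says that $\sum_i(\lambda_i(H)-\lambda_i(H'))^2\le\|H-H'\|_F^2$ for Hermitian $H,H'$.

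**Lemma 8.** *Let $n\ge3$ and $A=S+K\in M_n[a,1]$. Write $d=d_n(A)=n(h+r\zeta)$. Suppose that $d^2\ge\frac{17}9r^2n^2$ and that one of the following holds:*

*(i) $r\ge2/5$ and $\zeta\ge1.27$;*

*(ii) $r<2/5$, $\zeta\ge11/9$ and $\zeta^2>\frac32\big(1-\frac{\|K\|_F^2}{8r^2n^2}\big)$.*

*Then $d_n(A)=s_n(S)$.*

*Proof.* Suppose not. The function $s_n(H_\theta)$ is even and $\pi$-periodic, so the maximum in (1) is attained at some $\theta\in(0,\pi/2]$. Put $H=H_\theta$. Let $\lambda$ and $-\mu$ be its largest and smallest eigenvalues, with eigenvectors $x$ and $y$, and put $P=xx^*-yy^*$. We have $\operatorname{tr}(H_\phi P)\le d$ for every $\phi$, with equality at $\phi=\theta$. Hence
$$\operatorname{tr}(SP)=d\cos\theta,\qquad\operatorname{tr}(iKP)=d\sin\theta.\tag{12}$$

*The angle is small.* We have $\|P\|_F=\sqrt2$, $\operatorname{tr}(JP)\le n$, and
$$\|S-hJ+iK\|_F^2=\|S-hJ\|_F^2+\|K\|_F^2=\|A-hJ\|_F^2\le r^2n^2.\tag{13}$$
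Adding the equations (12), we obtain $d(\cos\theta+\sin\theta)\le n(h+\sqrt2r)$. Therefore
$$1+\sin2\theta\le\Big(\frac{h+\sqrt2r}{h+\zeta r}\Big)^2<\frac54.$$
Indeed, the ratio is at most $\sqrt2/1.27$ in case (i) and at most $(3+2\sqrt2)/(3+22/9)$ in case (ii). Thus $|\cos2\theta|>0.96$.

By (12) and Pick's inequality, $d\sin\theta\le4rn/\pi$. So $\sin^2\theta\le\frac{16}{\pi^2}\cdot\frac9{17}<0.86$. This rules out $\cos2\theta<-0.96$, and we conclude that $\cos2\theta>0.96$.

*The other eigenvalues are small.* Put
$$X=\lambda-hn\cos\theta,\qquad p_1=\max\{\lambda_2(H),0\},\qquad p_2=\max\{-\lambda_{n-1}(H),0\}.$$
By (13), $\|H-hJ\cos\theta\|_F^2\le r^2n^2-\|K\|_F^2\cos2\theta$. The Hoffman–Wielandt inequality and $\lambda+\mu=d$ now give
$$X^2+\mu^2+p_1^2+p_2^2+0.96\|K\|_F^2\le r^2n^2,\qquad X+\mu\ge\zeta rn.\tag{14}$$
As $\zeta>1$, we have $0<X\le\lambda$ and $0<\mu\le rn$. In particular, $g_1=\lambda-p_1$ and $g_2=\mu-p_2$ are nonnegative.

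*The skew part is large.* We claim that
$$\|K\|_F^2\ge g_1g_2.\tag{15}$$
Put $Y_1=x^*(iK)x$ and $Y_2=-y^*(iK)y$. After multiplying $x$ by a scalar of modulus one, we may write $x=x'+ix''$ with $x',x''$ real and orthogonal. Then
$$Y_1^2=4(x'^TKx'')^2\le4\|K\|^2\|x'\|^2\|x''\|^2=\|K\|^2(1-|x^Tx|^2).$$
Testing $H$ on $\bar x$ gives
$$\lambda-2Y_1\sin\theta=\bar x^*H\bar x\le\lambda-g_1(1-|x^Tx|^2).$$
Hence $Y_1\ge0$ and $g_1Y_1\le2\|K\|^2\sin\theta$. The same argument for $-H$ gives $g_2Y_2\le2\|K\|^2\sin\theta$.

Now $Y_1+Y_2=d\sin\theta>0$ and $g_1+g_2\le d$. It follows that $g_1g_2\le2\|K\|^2$. Since $K$ is real and skew-symmetric, $2\|K\|^2\le\|K\|_F^2$. This proves (15).

*Conclusion.* Let $M=\min\{\lambda,\mu\}$. Then
$$p_1^2+p_2^2+0.96\,g_1g_2\ge0.64M^2.$$
This is clear if $p_1$ or $p_2$ is at least $M$. Otherwise $g_1g_2\ge(M-p_1)(M-p_2)$, and the resulting convex quadratic in $p_1,p_2$ has minimum $\frac{1.92}{2.96}M^2$. By (14) and (15),
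$$X^2+\mu^2+0.64M^2\le r^2n^2.\tag{16}$$
As $M\ge\min\{X,\mu\}$, the Cauchy–Schwarz inequality gives $\zeta^2\le1+1/1.64<1.27^2$. This excludes case (i).

In case (ii) we have $\mu\le rn<d/2$. So $M=\mu$, and (16) gives $\mu\le0.8rn$. Also $d\ge n(1+2r/9)\ge2.72rn\ge3.4\mu$, that is, $\frac56\lambda\ge2\mu$. Consequently
$$p_1^2+p_2^2+\tfrac56g_1g_2=\mu^2+\big(p_1^2-\tfrac56p_1g_2+g_2^2\big)+\big(\tfrac56\lambda-2\mu\big)g_2\ge\mu^2.$$
Since $0.96>\frac56+\frac18$, (14) and (15) give $X^2+2\mu^2\le r^2n^2-\frac18\|K\|_F^2$. But $(X+\mu)^2\le\frac32(X^2+2\mu^2)$, which contradicts (ii). ∎

We can now prove the main result.

**Theorem 9.** *For all real $a<b$ there is $\kappa=\kappa(a,b)>0$ such that, for every $n\ge2$ and every $A\in M_n[a,b]$,*
$$s_n(A)\le d_n(A)\le\sigma_n-\frac\kappa n\,\delta(A).\tag{17}$$
*In particular, $s_n$ and $d_n$ both have maximum $\sigma_n$ on $M_n[a,b]$, and every maximizer of either function is symmetric with all entries in $\{a,b\}$.*

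*Proof.* All terms are absolutely homogeneous, so we keep the normalization $b=1$, $-1\le a<1$.

*Step 1: $d_n(A)<\sigma_n$ whenever $\delta(A)>0$.* First let $A=S+K$ be a nonsymmetric matrix with entries in $\{a,1\}$, and suppose that $d_n(A)\ge\sigma_n$. We show that $d_n(A)=s_n(S)$.

For $n=2$, formula (1) gives $d_2(A)=\max\{s_2(S),2|k_{12}|\}$, and $2|k_{12}|\le2<\sigma_2$.

For $n\ge3$ we apply **Lemma 8**. Its hypotheses follow from **Lemma 7**, and only the last inequality in (ii) needs comment. For $n\ge7$ we have $\zeta^2\ge(5/4-1/49)^2>3/2$. For $n\le6$ we use $\|K\|_F^2\ge2r^2$ and $(11/9)^2>\frac32\cdot\frac{143}{144}$.

Thus $S$ maximizes the spread on $S_n[a,1]$. But $S$ has an entry equal to $h$, which contradicts **Corollary 2**. So $d_n<\sigma_n$ at every nonsymmetric vertex of $M_n[a,1]$, while $d_n\le\sigma_n$ at the symmetric vertices.

Any nonsymmetric $A\in M_n[a,1]$ is a convex combination of vertices in which some nonsymmetric vertex has positive weight. By convexity, $d_n(A)<\sigma_n$. For symmetric $A$ the claim follows from **Corollary 2**.

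*Step 2: fixed $n$.* On $M_n[a,1]$ the function $\delta$ is a minimum of finitely many affine functions. So $M_n[a,1]$ is a finite union of polytopes, on each of which $\delta$ is affine and $d_n+\kappa\delta/n$ is convex. It suffices to check (17) at their finitely many vertices. By Step 1, it holds there for all small $\kappa>0$.

*Step 3: large $n$.* It remains to find one $\kappa$ for all sufficiently large $n$. By **Lemma 7**,
$$\liminf\sigma_n^2/n^2\ge2r^2,\qquad\liminf\zeta_n\ge5/4>\sqrt{3/2},$$
and $\zeta_n\ge1.271$ if $r\ge2/5$. These bounds exceed the requirements of **Lemma 8** by fixed margins. Hence there is $\varepsilon_2>0$ such that, for large $n$, the inequality $d_n(A)\ge\sigma_n-\varepsilon_2n$ implies $d_n(A)=s_n(S)$.

For $g\in\{a,1\}$ we have $|a_{ij}-g|+|a_{ji}-g|=2|s_{ij}-g|$. Therefore
$$\delta(A)=\delta(S)=\sum_{i,j}\operatorname{dist}(s_{ij},\{a,1\})\le n^2.$$
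If $d_n(A)<\sigma_n-\varepsilon_2n$, then (17) holds with $\kappa=\varepsilon_2$. We may thus assume that $d_n(A)=s_n(S)$, and we call this number $s$.

Suppose that $\sigma_n^2-s^2>1$. By (9), (3) and $\sigma_n\le\sqrt2\,n$,
$$r\,\delta(S)\le\Delta(S)\le\sigma_n^2+1-s^2\le2(\sigma_n^2-s^2)\le6n(\sigma_n-s).$$
So (17) holds with $\kappa=r/6$.

Suppose finally that $\sigma_n^2-s^2\le1$. Put $P=uu^T-vv^T$, with $u,v$ as in **Lemma 6**. Define $C$ by $c_{ij}=1$ if $p_{ij}>0$ and $c_{ij}=a$ otherwise. Then
$$\sigma_n\ge s_n(C)\ge\operatorname{tr}(CP)=s+\sum_{i,j}|p_{ij}|\,|c_{ij}-s_{ij}|\ge s+\frac{\varepsilon_1}n\,\delta(S).$$
The least of the finitely many constants obtained in Steps 2 and 3 satisfies (17) for all $n$. ∎

Combining **Theorem 9** with (9) and (2) extends the bound of Lu and Urschel [8] from $[0,1]$ to every interval, and from the spectrum to the numerical range.

**Corollary 10.** *If $-b\le a<b$, then every $A\in M_n[a,b]$ satisfies*
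$$s_n(A)\le d_n(A)\le2bn\sqrt{\frac b{a+3b}}.$$
*The bound is attained whenever $bn/(a+3b)$ is an integer.*

*Example 2.* The order $1/n$ in (17) is optimal at every distance from the extreme points. In the normalization above, let $C$ be a maximizer, and put $A=(1-\tau)C+\tau hJ$ with $0\le\tau\le1$. Then $\delta(A)=\tau rn^2$, and
$$\sigma_n-s_n(A)\le\tau\,s_n(C-hJ)\le\sqrt2\,\tau\|C-hJ\|_F=\frac{\sqrt2}n\,\delta(A).$$

Our proof gives no explicit value of $\kappa$, and it does not require the exact value of $\sigma_n$. Some dependence of $\kappa$ on the interval is necessary. Indeed, $\sigma_2=\sqrt{4+4r^2}$, while the matrix $\left[\begin{smallmatrix}h&1\\1&1\end{smallmatrix}\right]$ has $\delta=r$ and spread $\sqrt{4+r^2}$. Hence $\kappa\le3r/2$. This example has order two, which leaves the following question.

**Question.** *Does (17) hold for all $n\ge3$ with an absolute constant $\kappa$?*

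## References

[1] I. Biborski, *Note on the spread of real symmetric matrices with entries in fixed interval*, arXiv:2103.09088.

[2] J. Breen, A. W. N. Riasanovsky, M. Tait, J. Urschel, *Maximum spread of graphs and bipartite graphs*, Commun. Amer. Math. Soc. 2 (2022), 417–480.

[3] N. J. Calkin, R. M. Corless, L. Gonzalez-Vega, J. R. Sendra, J. Sendra, *On the maximal spread of symmetric Bohemian matrices*, arXiv:2510.15919.

[4] N. de Beaudrap, C. Ramsey, *On numerical diameters and linear maps*, arXiv:2402.06791.

[5] S. M. Fallat, Y. Xing, *On the spread of certain normal matrices*, Linear Multilinear Algebra 60 (2012).

[6] W. Hou, L. Lu, *Phase transitions in maximum weighted spectral spread*, arXiv:2612.09339.

[7] A. S. Lewis, *Group invariance and convex matrix analysis*, SIAM J. Matrix Anal. Appl. 17 (1996), 927–949.

[8] S. Lu, J. Urschel, *On the maximum spread of non-negative matrices*, arXiv:2508.05760.

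[9] L. Mirsky, *The spread of a matrix*, Mathematika 3 (1956), 127–130.

[10] G. Pick, *Über die Wurzeln der charakteristischen Gleichungen von Schwingungsproblemen*, Z. Angew. Math. Mech. 2 (1922), 353–357.

[11] X. Zhan, *Extremal eigenvalues of real symmetric matrices with entries in an interval*, SIAM J. Matrix Anal. Appl. 27 (2006), 851–860.
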